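# A Sharp Criterion for the Universal Consistency of Decision Trees for Data Stream Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online decision trees are designed to imitate the greedy tree of an infinite sample, but that tree need not approach the Bayes error. This paper determines when the online tree does. The stream is i.i.d., splits are binary and maximize an empirical gain, and a leaf at depth $k$ has a short grace period and a deadline of $m_k$ elements. After $N$ elements, predictions come from the deepest node that has counted $\sqrt N$ of them. For the Gini index or the entropy, alone or in a hybrid with the misclassification error, the tree is consistent for every distribution if and only if $\sum_k(\ln m_k)/m_k=\infty$. This assumes at least three attributes, nondecreasing deadlines, and thresholds for earlier splits of the size given by a union bound. If $m_k=o(\ln k)$, consistency holds for every impurity measure and every splitting criterion. In contrast, a tree that accepts only splits improving the empirical accuracy is not universally consistent if it uses at least $54\ln(k+2)$ elements per split.**

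***Index Terms*—Bayes error, data stream, decision trees, hybrid splitting criterion, universal consistency.**

## I. Introduction

### A. Motivation and Results

A leaf of an online decision tree collects elements until a statistical criterion declares one attribute the best. Since the Hoeffding tree [1], such criteria have aimed at reproducing the choice that an infinite sample would dictate.

Rutkowski, Jaworski, Pietruczuk, and Duda [2] proposed a criterion based on the misclassification error. They observed that the resulting tree grows quickly and then stalls. To keep it growing, they added the Gini criterion and obtained a hybrid algorithm. This raises a question about the whole tree: which splitting rules never stall short of the Bayes error?

Correct individual decisions do not settle the question. A tree in which every split is exactly optimal can fail (Remark 1). The answer turns out to depend on how long a leaf may wait before it has to split. In [1] this deadline is set by the tie-breaking parameter. In the model of Section II-A, with deadline $m_k$ at depth $k$, the following results are proved.

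1) For the Gini index, the entropy, and their hybrids with the misclassification error, universal consistency is equivalent to $\sum_k(\ln m_k)/m_k=\infty$ (Theorem 1). The equivalence assumes at least three attributes, nondecreasing deadlines, and the threshold condition (T) below. Thus deadlines of order $k\ln^2k$ are safe, and those of order $k\ln^{2.01}k$ are not.

2) If $m_k=o(\ln k)$, the tree is universally consistent for every impurity measure, whether or not its splitting criterion is statistically valid (Theorem 2). This covers the binary Hoeffding tree with tie breaking, used with the prediction rule below.

3) For trees that split only when the empirical accuracy increases, the critical order of the sample size is $\ln k$ (Theorems 2 and 3). The gap between $\ln k$ and $k\ln^2k$ measures what the Gini index contributes to the hybrid.

4) A version of the hybrid algorithm is universally consistent and also has one confidence guarantee covering all splits of the infinite tree (Corollary 1).

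No density, smoothness, independence of attributes, or label noise is assumed. The algorithms need no randomization.

### B. Background of the Problem

The use of Hoeffding's inequality in [1] was criticized in [2] and [3]. Amoukou *et al.* [4] recently gave criteria that remain valid under data-dependent stopping, together with monotonicity guarantees for the risk. Manapragada *et al.* [5] proved convergence of their online tree to the batch tree. These results do not show that the error tends to the Bayes error. Experiments indicate that deadlines matter: tie breaking is invoked far more often than expected [6], and splitting after a fixed number of elements is highly accurate [7].

The closest consistency theorem is due to Denil *et al.* [8], who also use depth-dependent deadlines. Their trees draw candidate attributes at random and divide the stream into two parts. The attributes must have a density bounded above and below. Online Mondrian forests [9] are consistent with splits that ignore the labels. For batch greedy trees, consistency is known under structural assumptions such as additivity [10], [11]. Failures of the greedy choice are described in [12, Ch. 20] and [13].

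Several ideas used below are borrowed. The distribution in Section II-E is a quantitative version of the striped example of Biau, Devroye, and Lugosi [13]. Impurity serves as a potential, as in [14]. Forcing exploration by a change of measure is familiar from bandit lower bounds [15].

Section II states and proves the consistency criterion. Section III treats the misclassification error and the hybrid algorithm. Section IV concludes.

## II. Consistency Criterion for Online Trees

### A. Main Result

The stream consists of independent copies of $(X,Y)$, with an arbitrary distribution $\nu$ on $\mathbb R^D\times\{1,\dots,K\}$, $K\ge2$. The Bayes error is denoted by $L^*$.

A *test* is a function $h(x)=\mathbf 1\{x_i\le t\}$. The *trivial test* $t=\infty$ is allowed; it restarts the leaf one level deeper. A nominal attribute is represented by the indicators of the subsets of its values.

An *impurity measure* is a function $g$ of the class probabilities that vanishes on pure distributions and is positive otherwise. For a distribution $Q$ and a test $h$, put $w_q=Q(h=q)$ and $Qh=w_1$. Let $p$ and $p_q$ be the vectors of class probabilities under $Q$ and under $Q(\cdot\mid h=q)$. The *gain* of $h$ is $g(p)-w_0g(p_0)-w_1g(p_1)$.

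The gain of the misclassification error, called the accuracy gain, is denoted by $M_Q(h)$. The gain of the entropy, with natural logarithms, is $I_Q(h)$. The gain of the Gini index is

$$\gamma_Q(h)^2=\sum_q w_q\|p_q-p\|^2=\frac{\|\mathrm{Cov}_Q(h,e_Y)\|^2}{\sigma_Q(h)^2}.\tag{1}$$

Here $\sigma_Q(h)^2=w_0w_1$, $e_y$ is the $y$th unit vector, and $0/0=0$. Note that $\gamma_Q\le\sqrt2\,\sigma_Q$. A subscript $S$, or a hat over a probability, refers to the empirical distribution of a sample $S$.

Put $n_0=\lceil5\ln(8D)\rceil$. An *online tree with deadlines* $m_k\ge n_0$ has a designated *main* impurity measure. Each leaf of depth $k\ge0$ obeys the following rules.

- **(R1)** The leaf starts with no data. Its decisions depend only on its own elements, on the history up to its creation, and possibly on independent random bits.
- **(R2)** It is not split before it has $n_0$ elements. A split made with at most $m_k$ elements uses a test that maximizes the empirical gain of some impurity measure. Ties are broken arbitrarily.
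- **(R3)** If it reaches $m_k$ elements and some test has a positive empirical main gain, it is split at that moment.
- **(R4)** If it passes the deadline unsplit, it may be handled in any way. However, it must almost surely be split eventually, possibly trivially, unless $X$ or $Y$ is almost surely constant on its cell.

For the Gini index and the entropy, simply waiting for a positive gain satisfies (R4). Indeed, if a test and the class are both nonconstant, the probability that they are exactly independent in the sample tends to zero.

A leaf with a bounded deadline may see too few elements for a reliable vote, so the following prediction rule is used. Every node keeps counting the classes of the elements that pass through it after its creation. After $N$ elements of the stream, $x$ receives the majority class of the deepest node on its path that has counted at least $\sqrt N$ elements. The tree is *universally consistent* if the error of this classifier tends to $L^*$ almost surely for every $\nu$.

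The main theorem needs one more condition. It involves a constant $B=B(D,K)$, specified in Section II-C.

- **(T)** Every split made at depth $k$ with $n\le m_k$ elements is forced or tested. A *forced* split occurs at $n=m_k$ and maximizes the empirical main gain. A *tested* split maximizes either the empirical main gain or the empirical accuracy gain, and this maximum exceeds $\sqrt{B(\ln m_k)/n}$.

The three gains are nonnegative. Hence a criterion that compares the best two attributes against a threshold of at least this size produces tested splits. So does a disjunction of two such criteria, which is the form of the hybrid in [2].

**Theorem 1:** *Let $D\ge3$, and let the main measure be the Gini index or the entropy. Suppose that $(m_k)$ is nondecreasing and that (T) holds for all large $k$. Then the online tree is universally consistent if and only if*

$$\sum_{k=0}^\infty\frac{\ln m_k}{m_k}=\infty.\tag{2}$$

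*If the series converges, there is a distribution with $L^*=0$ for which, with positive probability, the error exceeds $1/5$ at all times, however the nodes are labeled. The sufficiency of (2) requires neither $D\ge3$ nor monotonicity.*

**Theorem 2:** *Every online tree with deadlines $m_k=o(\ln k)$ is universally consistent. The impurity measures are arbitrary, and (T) is not required.*

*Example 1:* For two classes, the algorithm of [1] breaks ties once $\sqrt{\ln(1/\delta)/(2n)}<\tau$. This is a constant deadline, equal to $3224$ for $\delta=10^{-7}$ and $\tau=0.05$. A grace period of 200 elements is at least $n_0$ whenever $D\le10^{16}$. Theorem 2 therefore applies to the binary version of that algorithm, although its confidence bound is unjustified. It also applies to the three algorithms of [2] once a grace period, a constant deadline, and restarts are added. Without a deadline, duplicating every attribute prevents them from ever splitting.

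### B. Reduction to a Single Leaf

The creation time of a node is a stopping time. Given the history up to that time, the later elements falling into its cell are i.i.d. from the *cell distribution* $P=\nu(\cdot\mid\text{cell})$. Cells of probability zero are ignored. The test chosen by a leaf is denoted by $\hat h$. The letter $G$ stands for the main gain in the setting of Theorem 1, and for the Gini gain otherwise.

Fix a test $h^*$ and $\alpha\in(0,1/2)$. A cell is *$\alpha$-open for $h^*$* if there are classes $y\ne y'$ such that both events

$$A=\{h^*=0,\ Y=y\},\qquad A'=\{h^*=1,\ Y=y'\}$$

have $P$-probability at least $\alpha$. Write $P_A=P(\cdot\mid A)$.

Let $V_P(h)$ be the Gini gain of $h$ when the class is replaced by the pair $(h^*(X),Y)$. Since $\mathrm{Cov}_P(h,\mathbf 1_A)=P(A)(P_Ah-Ph)$, formula (1) gives

$$|P_Ah-Ph|\le\sigma_P(h)\sqrt{V_P(h)}/\alpha,\tag{3}$$

and likewise for $A'$.

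The *progress* of a leaf is the expectation of $G_P(\hat h)+V_P(\hat h)$, given the history up to its creation. The sum counts as zero if the leaf is not split by its deadline.

**Lemma 1:** *Suppose that, for every $h^*$, every leaf of depth $k$ that is $\alpha$-open for $h^*$ has progress at least $\pi_k(\alpha)\ge0$. Let $L_k$ be the error of the final tree, cut at depth $k$ and labeled optimally. Then, for every decision tree $T^*$ with $s\ge1$ tests and error $L(T^*)$,*

$$\mathbb E L_k\le L(T^*)+2Ks\alpha+\frac{Ks}{\sum_{j\le k}\pi_j(\alpha)}.\tag{4}$$

*If $\sum_k\pi_k(\alpha)=\infty$ for every $\alpha$, the online tree is universally consistent.*

*Proof:* Consider the $2\times K$ table of probabilities of $(h^*,Y)$ in a cell that is not $\alpha$-open for $h^*$. If both rows have mass at least $K\alpha$, each contains an entry of size at least $\alpha$. All such entries must then lie in one column, so the majority class has error below $2K\alpha$.

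Now suppose that a cell is open for no test of $T^*$. Either its majority class has error below $2K\alpha$, or $T^*$ is constant on it outside a set of conditional probability at most $Ks\alpha$. Let $O_j(h^*)$ be the total probability of the cells of depth $j$ that are open for $h^*$. Leaves that are never split are not open, by (R4). For $j\le k$ it follows that

$$L_k\le L_j\le L(T^*)+2Ks\alpha+\sum_{h^*\in T^*}O_j(h^*).\tag{5}$$

Gains weighted by the probabilities of their cells telescope. Their total over the tree is at most $1$ for $V$, and at most $\max(1,\ln K)$ for $G$. Therefore $\sum_j\pi_j(\alpha)\,\mathbb EO_j(h^*)\le K$. Averaging (5) with weights $\pi_j(\alpha)$ proves (4).

Finite unions of boxes approximate Borel sets in measure, so $\inf_{T^*}L(T^*)=L^*$. If the series diverges for every $\alpha$, then $\mathbb EL_k\to L^*$. Since $L_k$ is nonincreasing and at least $L^*$, it tends to $L^*$ almost surely.

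It remains to treat the labels. At time $N$ there are at most $2N+1$ nodes. Apply Hoeffding's inequality to the first $2N+1$ nodes created and to every count between $\sqrt N$ and $N$. By the Borel–Cantelli lemma, the estimation errors of the class frequencies used for prediction tend to zero uniformly, almost surely. Moreover, every fixed node eventually has a count of at least $\sqrt N$.

Given the stream, the class probability vectors along the path of a fresh point $X$ form a bounded martingale. Its limit $p_\infty(X)$ is the conditional distribution of $Y$ given the whole path. The frequencies used for prediction therefore tend to $p_\infty(X)$. By dominated convergence, the error tends to $\int(1-\max_yp_{\infty,y})\,d\nu=\lim_kL_k$. ∎

**Lemma 2:** *An $\alpha$-open leaf with deadline $m$ has progress at least $\alpha^2(2\alpha)^m/50$.*

*Proof:* First feed the leaf with elements drawn from $Q=(P_A+P_{A'})/2$. Consider the $4D$ nested families of sets

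$$\{x_i\le t,\ Y=z\}_t,\qquad\{x_i>t,\ Y=z\}_t,\qquad z\in\{y,y'\}.$$

In each family, the members of $Q$-probability at least $1/5$ have an intersection of probability at least $1/5$. With probability at least $1-4De^{-n_0/5}\ge1/2$, the first $n_0$ elements hit all these intersections. In particular, both classes appear.

On this event $h^*$ divides the sample into two pure parts at every time $n\ge n_0$. So the leaf is split by time $m$, and $\hat h$ also produces two pure parts. Suppose that $\hat h=1$ on the elements of class $y$; the other case is symmetric.

The sample misses $\{\hat h=0,Y=y\}$ and $\{\hat h=1,Y=y'\}$, so both sets have $Q$-probability below $1/5$. Thus $P_A\hat h>3/5$ and $P_{A'}\hat h<2/5$. One of these numbers differs from $P\hat h$ by more than $1/10$. By (3), $V_P(\hat h)\ge\alpha^2/25$.

Finally, $P\ge2\alpha Q$ as measures. The same event therefore has probability at least $(2\alpha)^m/2$ when the first $m$ elements are drawn from $P$. ∎

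*Proof of Theorem 2:* If $m_k=o(\ln k)$, then $(2\alpha)^{m_k}=k^{-o(1)}$ for every fixed $\alpha$. Apply Lemmas 1 and 2. ∎

### C. Analysis of Empirical Gains

Theorem 1 requires the exponentially small bound of Lemma 2 to be raised to the order

$$\omega_m=\frac{\ln m}{m}.$$

From now on, constants and the meaning of "large $m$" depend only on $D$, $K$, and the parameters named. They never depend on the distribution.

Let $d(u,v)=u\ln(u/v)-u+v$. Then $I_Q(h)=\sum d(u,v)$, where the sum runs over the $2K$ pairs $u=Q(h=q,Y=y)$, $v=Q(h=q)\,Q(Y=y)$. The inequality $\ln x\le x-1$ gives

$$(\sqrt u-\sqrt v)^2\le d(u,v)\le(u-v)^2/v.\tag{6}$$

The three gains satisfy

$$\gamma^2\le I\le\frac{\gamma^2}{p_{\min}},\qquad\max(M,\gamma^2,I)\le\sqrt{2K}\,\gamma,\tag{7}$$

where $p_{\min}$ is the smallest positive class probability. The first two bounds follow from Pinsker's inequality and from (6). For the last one, note that $M\le\sum_qw_q\|p_q-p\|\le\gamma\le1$. Also $u/v\le1/w_q$, so

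$$d(u,v)\le|u-v|\max\{1,\ln(1/w_q)\}\le|u-v|/\sqrt{w_q}.$$

Summing and applying the Cauchy–Schwarz inequality gives $I\le\sqrt{2K}\,\gamma$.

Two classical facts will be used about the empirical distribution function $F_n$ of $n$ uniform variables on $[0,1]$. They are due to Massart [16] and Daniels [17]:

$$\Pr\Big(\sup_u|F_n(u)-u|>x\Big)\le2e^{-2nx^2},\qquad\Pr\Big(\sup_{u>0}\frac{F_n(u)}u>J\Big)\le\frac1J\quad(J\ge1).\tag{8}$$

By the quantile transformation, uniform bounds for $F_n$ transfer to each nested family $\{x_i\le t\}_t$ or $\{x_i>t\}_t$, and to its intersection with any one class.

**Lemma 3:** *Let $b=\max\{8D(K+1),\,2352K\}$, and let $S$ be a sample of size $n$ from $Q$. Outside an event of probability at most $b(1+\ln n)e^{-n\varepsilon^2/b}$, the empirical and true values of*

$$\gamma(h),\qquad M(h),\qquad\sqrt{Q(h=q,Y=y)}$$

*differ by at most $\varepsilon$, simultaneously for all $h$, $q$, and $y$.*

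*Proof:* Put $r=\varepsilon/(7\sqrt K)$ and $\rho=r/4$. One may assume that $\varepsilon\le1$ and $n\rho^2\ge1$, since otherwise the claim is trivial.

Consider the numbers $a\in\{1,1/4,1/16,\dots\}$ with $a\ge\rho^2$. There are at most $1+\ln n$ of them. By Chernoff's bound, $|F_n(a)-a|\le\rho\sqrt a\le a$ except with probability $2e^{-n\rho^2/3}$. Condition on the number of points in $[0,a]$ and apply the first bound in (8) to those points. This gives

$$\sup_{u\le a}|F_n(u)-u|\le2\rho\sqrt a$$

with total failure probability at most $4e^{-n\rho^2/3}$.

For each $u$, the smallest admissible $a\ge u$ is at most $4\max(u,\rho^2)$. Hence, outside an event of the stated probability,

$$|\hat Q(C)-Q(C)|\le r\max\{\sqrt{Q(C)},\,r\}\tag{9}$$

for all sets $C$ in the $2D(K+1)$ nested families. Square roots of probabilities therefore change by at most $r$, and $M$ changes by at most $3r$.

For $\gamma$, let $w\le1/2$ be the probability of the smaller side of $h$. If $w<r^2$, then $\hat w\le2r^2$, and both values of $\gamma$ are at most $2r$.

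Otherwise let $z=\mathrm{Cov}_Q(h,e_Y)$ and $\sigma=\sigma_Q(h)$. Applying (9) to the smaller side and to the class probabilities yields

$$\|\hat z-z\|\le3r\sqrt{Kw}\le3r\sqrt{2K}\,\sigma,\qquad|\hat\sigma^2-\sigma^2|\le r\sqrt w\le\min(\sqrt2\,r\sigma,\ 2\sigma^2).$$

Thus $|\hat\sigma-\sigma|\le\sqrt2\,r$ and $\gamma_S\le\sqrt2\,\hat\sigma\le\sqrt6\,\sigma$. Consequently,

$$|\gamma_S-\gamma_Q|\le\frac{\|\hat z-z\|+\gamma_S|\hat\sigma-\sigma|}{\sigma}\le(3\sqrt{2K}+\sqrt{12})\,r\le\varepsilon.\qquad∎$$

Let $E_m$ be the event that the conclusion of Lemma 3 holds for every $n\le m$ with

$$\varepsilon_n=\beta\sqrt{(\ln m)/n}.$$

By a union bound, there is $\beta=\beta(D,K)\ge1$ such that $\Pr(E_m)\ge1-m^{-2}$ for all $m\ge3$. The constant in (T) is defined as $B=2K(17\beta)^2$.

By (7), a tested split made with $n$ elements has $\gamma_S(\hat h)>17\varepsilon_n$. On $E_m$, every tested split therefore satisfies

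$$\gamma_Q(\hat h)\ge16\varepsilon_n,\qquad G_Q(\hat h)\ge\omega_m.\tag{10}$$

The next lemma deals with forced splits. The entropy needs a separate argument because some classes may be very rare.

**Lemma 4:** *Let $G$ be the Gini gain or the information gain. Let $S$ be a sample of size $m$ from $Q$, and put $\zeta^2=\sqrt{\ln m}/m$.*

*(a) For each $\eta\in(0,1)$ there is $C_\eta\ge1$ such that, for large $m$, with probability at least $1-\eta$,*
$$G_S(h)\le C_\eta\,(G_Q(h)+\zeta^2)\quad\text{for all }h.$$

*(b) For each $c>0$ there is $c'\in(0,1)$ such that, for large $m$, every fixed test with $G_Q(h)\ge c\,\omega_m$ satisfies $\Pr(G_S(h)\ge c'\omega_m)\ge c'$.*

*Proof:* The conclusion of Lemma 3 with $\varepsilon=\zeta$ holds with probability tending to one, and $\zeta^2=o(\omega_m)$. This proves both statements for the Gini gain. Let now $G=I$.

(a) Put $J=4DK/\eta$. By (8) and Lemma 3, with probability at least $1-\eta$ all entries of all tests satisfy $\hat u\le Ju$ and $|\sqrt{\hat u}-\sqrt u|\le\zeta$.

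Mutual information is the smallest relative entropy with respect to a product distribution, so $I_S(h)\le\sum d(\hat u,v)$. If $u\le4v$, then (6) gives

$$d(\hat u,v)\le9J(\sqrt{\hat u}-\sqrt v)^2\le18J\,(\zeta^2+d(u,v)).$$

If $u>4v$, then $d(u,v)\ge u/4\ge v$ and $u\ln(u/v)\le5d(u,v)$. Hence

$$d(\hat u,v)\le Ju\ln(Ju/v)+v\le(4J\ln J+5J+1)\,d(u,v).$$

Summing over the entries proves (a).

(b) Some entry has $d(u,v)\ge c_1\omega_m$, where $c_1=c/(2K)$. Put $c_2=c_1/(4c_1+8)$ and $J=(32e/c_2^2)^2$.

Suppose first that $u\le Jv$. By (6), $(\sqrt u-\sqrt v)^2\ge c_1\omega_m/(4J)$. With probability tending to one, $\sqrt{\hat u}$ and $\sqrt{\hat v}$ are within $O(\zeta)$ of $\sqrt u$ and $\sqrt v$. Then $I_S(h)\ge c_1\omega_m/(8J)$, again by (6).

Suppose next that $u>Jv$. Since $v\ge u^2$,

$$u\ln(1/u)\ge u\ln(u/v)\ge c_1\omega_m.$$

For large $m$ this forces $mu\ge c_1/2$. The Paley–Zygmund inequality now gives $\Pr(\hat u\ge u/2)\ge mu/(4mu+4)\ge c_2$.

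By Markov's inequality, each of the two empirical marginals in $\hat v$ exceeds $4/c_2$ times its mean with probability at most $c_2/4$. So, with probability at least $c_2/2$, both $\hat u\ge u/2$ and $\hat v\le16v/c_2^2$. On this event,

$$I_S(h)\ge\hat u\ln\frac{\hat u}{e\hat v}\ge\frac u2\ln\frac{u}{v\sqrt J}\ge\frac u4\ln\frac uv\ge\frac{c_1\omega_m}4.\qquad∎$$

### D. Proof of Sufficiency in Theorem 1

It will be shown that an $\alpha$-open leaf satisfying (T), with deadline $m$, has progress at least $c(\alpha)\,\omega_m$ for some $c(\alpha)>0$. Lemma 1 then completes the proof. By Lemma 2, it suffices to consider large $m$.

There are two cases. If the cell contains a detectable gain, the leaf collects part of it. If it does not, the sample resembles, with polynomial probability, a sample from a nearby distribution under which $h^*$ is informative. The leaf then chooses a test correlated with $A$.

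Put

$$\kappa=8C_{1/4},\qquad\theta^2=\frac{\alpha\,\omega_m}2,\qquad\Lambda=\frac{\theta^2\alpha^4}4,\qquad\lambda=\frac{\alpha^3\Lambda}{8\kappa}.$$

Then $\theta\le1/2$ and $\lambda\le\Lambda\le\omega_m$. Both $\lambda$ and $\Lambda$ are fixed multiples of $\omega_m$.

*Case 1: some test has $G_P(h)\ge\lambda$.* Take $c'$ from Lemma 4(b), and apply Lemma 4(a) with $\eta=c'/2$. For large $m$, both conclusions and $E_m$ hold together with probability at least $c'/4$. The leaf is then split by time $m$. A tested split has $G_P(\hat h)\ge\omega_m$ by (10). A forced split has $G_P(\hat h)\ge c'\omega_m/C_\eta-\zeta^2$. The progress is therefore at least a constant multiple of $\omega_m$.

*Case 2: every test has $G_P(h)<\lambda$.* Define

$$Q=(1-\theta)P+\theta P_A.$$

Let $p$ be the vector of class probabilities under $P$. Since $Y=y$ on $A$, every test satisfies

$$\mathrm{Cov}_Q(h,e_Y)=(1-\theta)\big[\mathrm{Cov}_P(h,e_Y)+\theta\,(P_Ah-Ph)(e_y-p)\big].\tag{11}$$

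Because $P(A')\ge\alpha$, both $|P_Ah^*-Ph^*|$ and $\|e_y-p\|$ are at least $\alpha$. Using $\sigma\le1/2$, $\theta\le1/2$, and $\gamma_P(h^*)^2\le G_P(h^*)<\Lambda$, one obtains

$$\gamma_Q(h^*)\ge\theta\alpha^2-\gamma_P(h^*)\ge\sqrt\Lambda.\tag{12}$$

In the other direction, every test satisfies

$$G_Q(h)\le4\alpha^{-3}\big(G_P(h)+\theta^2V_P(h)\big).\tag{13}$$

For the Gini gain, combine (11) and (3) with $\sigma_Q^2\ge(1-\theta)\sigma_P^2$. This gives $\gamma_Q\le\gamma_P+\theta\sqrt{2V_P}/\alpha$, which implies (13).

For the entropy, let $\mathrm{kl}$ denote the binary relative entropy. Then

$$I_Q(h)\le\sum_zQ(Y=z)\,\mathrm{kl}\big(Q(h=1\mid Y=z),\,Ph\big).$$

For $z\ne y$, the conditional distributions are the same as under $P$ and the weights are no larger. These terms contribute at most $I_P(h)$. By the chi-square bound and (3), the term $z=y$ is at most

$$\frac{\big[(1-\theta)\,\mathrm{Cov}_P(h,\mathbf 1_{Y=y})+\theta(P_Ah-Ph)\big]^2}{Q(Y=y)\,\sigma_P^2}\le\frac1\alpha\Big(\gamma_P+\frac{\theta\sqrt{V_P}}\alpha\Big)^2.$$

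Since $\gamma_P^2\le I_P$, (13) follows.

Now feed the leaf with elements drawn from $Q$. For large $m$, the following three statements hold together with probability at least $1/2$:

- the event $E_m$ occurs;
- the conclusion of Lemma 4(a) holds with $\eta=1/4$;
- $\gamma_S(h^*)\ge\sqrt\Lambda/2$ at time $m$, by (12) and Lemma 3.

The leaf is then split by time $m$. A tested split has $G_Q(\hat h)\ge\omega_m$. A forced split has $G_Q(\hat h)\ge\Lambda/(4C_{1/4})-\zeta^2$. In both cases $G_Q(\hat h)\ge\Lambda/\kappa$. Together with (13) and $G_P(\hat h)<\lambda$, this gives

$$V_P(\hat h)\ge\frac{\alpha^3\Lambda}{8\kappa\theta^2}=\frac{\alpha^7}{32\kappa}.\tag{14}$$

Let $F$ be the event that the leaf is split by time $m$ and that (14) holds. By (R1), $F$ depends only on the first $m$ elements and on the random bits. Furthermore,

$$\int\Big(\frac{dQ}{dP}\Big)^2dP=1+\theta^2\Big(\frac1{P(A)}-1\Big)\le e^{\theta^2/\alpha}.$$

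The Cauchy–Schwarz inequality yields

$$P^m(F)\ge Q^m(F)^2\,e^{-m\theta^2/\alpha}\ge\frac1{4\sqrt m}.$$

The progress is thus at least $\alpha^7/(128\kappa\sqrt m)$, which exceeds $\omega_m$ for large $m$. ∎

### E. Proof of Necessity in Theorem 1

Assume that $\sum_k\omega_{m_k}<\infty$. The distribution will consist of a core, on which no single test is informative, and infinitely many thin stripes. The stripes are just large enough to keep the tree occupied forever.

*Masses of the stripes.* Put $R=150$ and $u_k=\min\{(48\beta)^2\omega_{m_k},\,\xi\}$. Choose $\xi>0$ so small that $\sum_ku_k\le1/(32R)$. Define

$$t_0=u_0,\qquad t_{k+1}=\max(u_{k+1},\,t_k/2),\qquad\mu_j=t_{\lfloor j/R\rfloor}.$$

The deadlines are nondecreasing and exceed $3$, so these sequences are nonincreasing. Moreover, $\sum_kt_k\le2\sum_ku_k$. Therefore

$$\sum_j\mu_j\le\frac1{16},\qquad\mu_{j+R}\ge\frac{\mu_j}2,\qquad\mu_{Rk}\ge(48\beta)^2\omega_{m_k}\quad(k\ge k_0).\tag{15}$$

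Here $k_0$ is taken large enough that (T) also holds for $k\ge k_0$.

*The distribution.* Only two classes, called $0$ and $1$, occur. All attributes after the third are constant. The attributes $X_1,X_2,X_3$ are independent, and $X_2,X_3$ are uniform on $\{1,2,3,4\}$.

With probability $\mu_j$, put $X_1=1/(j+1)$; this is *stripe $j$*. With the remaining probability, put $X_1=0$; this is the *core*. Let

$$Y=\begin{cases}\mathbf 1\{X_2=X_3\}&\text{on the core},\\ 0&\text{on even stripes},\\ \mathbf 1\{X_2+X_3\text{ is even}\}&\text{on odd stripes}.\end{cases}$$

Then $L^*=0$. A classifier that is constant on the core has error at least $15/64>1/5$.

*True gains.* Let $C_j$ consist of the core and the stripes $j,j+1,\dots$. Let $P$ be its cell distribution, and put $\mu=\mu_j/\nu(C_j)$.

Tests on $X_2$ or $X_3$ are independent of $(X_1,Y)$, so they have zero gain. On each side of any test, class $1$ has probability at most $1/2$. Hence all accuracy gains vanish.

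Every remaining nonconstant test cuts off the first $r$ stripes of $C_j$, for some $1\le r\le\infty$. Call this test $h_r$. Let $w_r\le1/16$ be the conditional mass of those stripes, and let $a_r\in[0,\mu]$ be the alternating sum of their conditional masses. The function $\mathbb E[Y\mid X_1]-1/4$ vanishes on the core and alternates between $-1/4$ and $1/4$ on the stripes. By (1),

$$\gamma_P(h_r)=\frac{\sqrt2\,|a_r-w_ra_\infty|}{4\sqrt{w_r(1-w_r)}}.$$

For $r=1$ one has $a_1=w_1=\mu$. For $r>R$, (15) gives $w_r\ge R\mu/2$. Writing $\gamma^*=\sup_h\gamma_P(h)$, it follows that

$$\gamma^*\ge\gamma_P(h_1)\ge\frac{\sqrt\mu}3,\qquad\gamma_P(h_r)\le\sqrt{\frac\mu R}<\frac{\gamma^*}4\quad(r>R).\tag{16}$$

*Depths $k\ge k_0$.* Suppose that the core lies in a leaf of depth $k$ with cell $C_j$, where $j\le Rk$. Suppose also that $E_m$ occurs for $m=m_k$.

By (15) and (16), $\gamma^*\ge16\varepsilon_m$. Some empirical main gain is therefore positive at the deadline, so the leaf is split at some time $n\le m$. If the split is tested, (10) gives $\gamma^*\ge16\varepsilon_n$. Thus $\varepsilon_n\le\gamma^*/16$ for both kinds of split.

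All empirical accuracy gains are at most $\varepsilon_n$, which is below the threshold in (T). Hence $\hat h$ maximizes the empirical main gain.

Both classes have $P$-probability at least $15/64$, and $\varepsilon_n<1/20$. Their empirical frequencies are therefore at least $1/8$. By (7), $\gamma_S^2\le G_S\le8\gamma_S^2$. Consequently,

$$\gamma_P(\hat h)\ge\frac{\gamma^*-\varepsilon_n}3-\varepsilon_n\ge\frac{\gamma^*}4.$$

By (16), $\hat h=h_r$ for some $r\le R$. The core passes undivided into $C_{j+r}$, and $j+r\le R(k+1)$.

*Depths $k<k_0$.* In the cell $C_k$, the following sample of size $m_k$ has positive probability. All elements have $X_2=X_3=1$, the first belongs to stripe $k$, and all others belong to stripe $k+1$. The two stripes then carry different labels. By (R2) and (R3), the leaf cuts off exactly stripe $k$. So the core reaches depth $k_0$ in the cell $C_{k_0}$ with some probability $\pi>0$.

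Altogether, the core is never divided with probability at least

$$\pi\prod_{k\ge k_0}(1-m_k^{-2}).$$

This is positive because $\sum_km_k^{-2}\le\sum_k\omega_{m_k}<\infty$. ∎

*Remark 1:* The same calculation with $\varepsilon_n=0$ applies to a tree in which every split exactly maximizes a true, positive gain of one of the three measures. Such a tree never divides the core. Exact imitation of the infinite-sample tree is therefore incompatible with universal consistency, in agreement with [13].

## III. Hybrid Algorithm With a Guarantee for the Whole Tree

By Theorem 2, the misclassification error alone gives a universally consistent tree if its leaves are split or restarted within $o(\ln k)$ elements. The next result shows that this order cannot be improved.

**Theorem 3:** *Suppose that every nontrivial split at depth $k$ is made with at least $54\ln(k+2)$ elements and has a positive accuracy gain on the elements collected by the leaf. Then there is a distribution with $L^*=0$ for which the expected error is at least $1/18$ at all times, however the nodes are labeled.*

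*Proof:* Let $X_1$ take the values $1,2,3$ with probabilities $4/9,1/9,4/9$, and let $Y=\mathbf 1\{X_1=2\}$. The vector of the other attributes may have any distribution independent of $X_1$.

Consider a cell that contains all three values of $X_1$, and let $N_1,N_2,N_3$ be their counts among $n$ elements. A test on $X_1$ can have a positive accuracy gain only if $N_2>N_1$ or $N_2>N_3$. Since $\mathbb E\,2^{N_2-N_1}=(8/9)^n$, and likewise for $N_3$, this has probability at most $2(8/9)^n$.

Fix the values of the other attributes. The probability that the corresponding path ever separates two values of $X_1$ is at most

$$\sum_{k\ge0}\ \sum_{n\ge54\ln(k+2)}2\Big(\frac89\Big)^n\le18\sum_{k\ge0}(k+2)^{-6}<\frac12.$$

If it does not, the three values receive the same label, and the conditional error is at least $1/9$. Integrating over the other attributes completes the proof. ∎

The hybrid of [2] can now be given both kinds of guarantee. Fix $\delta\in(0,1)$ and $a\ge0$. With $b$ from Lemma 3, put

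$$m_k=\big\lceil2n_0(k+3)\ln^a(k+3)\big\rceil,\qquad e_k(n)=\sqrt{\frac bn\ln\frac{4^{k+1}b\,m_k^2}{\delta}}.$$

The gain of an attribute means the largest gain of a test on it. A leaf of depth $k$ with $n$ elements, $n_0\le n\le m_k$, proceeds as follows.

1) If, for the accuracy gain or the Gini gain, the best attribute leads the second by more than $4e_k(n)$, the leaf is split by the best test for that gain.
2) Otherwise, if $n=m_k$, it is split by a test with the largest Gini gain.

**Corollary 1:** *Let $D\ge3$. With probability at least $1-\delta$, the following statements hold simultaneously at all nodes.*

- *Every split of the first kind uses the truly best attribute for the gain that triggered it.*
- *Every split of the second kind has a true Gini gain within $4e_k(m_k)=O(\ln^{-a/2}k)$ of the optimum.*

*The algorithm is universally consistent if and only if $a\le2$.*

*Proof:* Apply Lemma 3 with $\varepsilon=e_k(n)$ for all $n\le m_k$. The failure probability at one node of depth $k$ is at most $\delta4^{-k-1}$, and there are at most $2^k$ such nodes. Outside an event of probability $\delta$, all accuracy gains and Gini gains are therefore estimated within $2e_k(n)$. This proves both statements about the splits.

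The quantity $n\,e_k(n)^2$ grows linearly in $k$, whereas $\ln m_k=O(\ln k)$. So (T) holds for large $k$. The terms of (2) have order $1/(k\ln^{a-1}k)$, and Theorem 1 applies. ∎

*Example 2:* For $a=2$ the algorithm is universally consistent, and the tolerance of its forced splits tends to zero like $1/\ln k$. Now remove the Gini index from both steps, and restart a leaf whose accuracy gains all vanish at the deadline. Every split still uses at least $54\ln(k+2)$ elements: the deadline $m_k$ exceeds this number, and step 1 requires $4e_k(n)<1$. By Theorem 3, the modified algorithm is not universally consistent for any $a\ge0$.

## IV. Conclusion

For the online trees studied here, convergence to the Bayes error is governed by how long the leaves wait. Under the assumptions of Theorem 1, the exact condition for the Gini index, the entropy, and their hybrids with the misclassification error is $\sum_k(\ln m_k)/m_k=\infty$. Trees that require an increase of empirical accuracy can afford only logarithmic sample sizes. The hybrid can wait long enough to certify all its splits, exactly or up to a vanishing tolerance, and still reach the Bayes error.

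The results concern stationary streams, exact maximization of the empirical gain, unlimited tree size, and the stated prediction rule. The constants have not been optimized. Bound (4) is distribution-free but may decrease very slowly. Sharp rates in the length of the stream, and an analogue under concept drift, are not addressed here.
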